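# Asymptotically Exact Worst-Case Rate of Linearized Concurrent Learning With Momentum and a Least-Squares Gain

Claude

*Autonomous unpublished manuscript*

**Abstract—** Momentum has recently been combined with a least-squares gain to speed up concurrent learning (CL) for deep neural networks. However, the history stack changes as samples are replaced, and the convergence rate that survives these changes is unknown. This paper determines that rate for the linearized recorded-data dynamics, with exact data and without the tracking term, leakage, projection, or gain guard. The stack may vary arbitrarily subject to an upper bound on its trace and a lower bound on its least eigenvalue, whose ratio is $\chi$. For $p\ge4$ weights and $\chi/p\to\infty$, the worst-case exponential rate is

$$(1+o(1))\,\kappa\left[\frac12+\min\left\{\frac12,\frac{\ln(1/\varepsilon)}{\ln\chi}\right\}+\frac{2}{\nu\chi}\right],$$

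uniformly over the gains allowed by the known stability conditions. Here $\kappa$ is the forgetting factor, $\nu$ is the covariance weighting, and $\varepsilon$ is $|\nu-1|$ plus the relative lag of the momentum filter. Plain least squares has rate exactly $\kappa$. Hence any fixed amount of momentum halves the worst-case rate in the ill-conditioned limit, and the loss begins at $\varepsilon=\chi^{-1/2+o(1)}$.

**Index Terms—** Adaptive control, concurrent learning, higher-order tuners, least squares, worst-case convergence rate.

## I. Introduction

Concurrent learning (CL) identifies parameters from a stack of recorded samples, so that convergence can be certified from stored data [1], [2]. With a least-squares gain, it has been extended to all layers of a deep neural network (DNN) [3]. Higher-order tuners add a momentum state to the update [4] and have also been driven by recorded data [5]. The Nesterov-accelerated concurrent learning (NACL) law of Papi and Patil [6] joins these ideas. It uses a momentum filter normalized by the trace of the stack, and it weights the data in the gain update by a factor $\nu\in(0,2)$, as in the discrete-time algorithms of [7].

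However, the stability analysis in [6] does not quantify an acceleration. Its certified rate degenerates with the excitation level when there is no leakage. Its simulation compares momentum at $\nu=0.05$ with first-order CL at $\nu=1$, and the authors point out that the two effects are not separated. Moreover, samples are replaced during operation, so the gain is always matched to an average of past stacks. This paper asks how fast the law converges when the stack can change, and how that rate depends on the momentum and on $\nu$.

Two classical estimates frame the question. Plain least squares with forgetting factor $\kappa$ converges at rate $\kappa$ on uniformly exciting data [8]. The usual quadratic Lyapunov function tolerates modifications of the law, but it certifies only about $\kappa/2$ for ill-conditioned data. Stability and robustness bounds are available for many other forgetting schemes [9]. Worst-case rates have been studied for constant-gain gradient laws [10], [11], which is the closest earlier work in aim. These results do not decide whether the gap between $\kappa/2$ and $\kappa$ is real.

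The gap is shown here to be real, and the transition across it is located. For the linearized, exact-data learning dynamics of Section II, with at least four weights, Theorem 1 gives the worst-case rate to leading order as the admissible stacks become ill-conditioned. In this limit, every fixed tuning other than plain least squares has rate $\kappa/2$. Momentum never improves the leading-order rate, and its lag cannot be cancelled by a small change of $\nu$.

The mechanism is a transfer of error between directions. Let $\chi$ be the ratio between strong and weak excitation. A unit error in a weak direction is first coupled to a strong direction. Plain least squares leaves no error in the strong direction once the coupling is undone, but a law detuned by $\varepsilon$ leaves an error of order $\varepsilon\chi^{-1/2}$. That direction is then starved for a time $\kappa^{-1}\ln\chi$, until it is itself weak, and the cycle repeats.

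The matching guarantee is a weighted Hardy-type estimate for a monotone matrix path, in the spirit of the energy-gain bounds for least squares in [12]. The trace normalization of [6] is what allows the momentum state to be included in it.

### A. Notation

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, the semidefinite order by $\preceq$, and the coordinate vectors by $e_i$. The convention $\ln(1/0)=\infty$ is used. Differential relations hold almost everywhere.

## II. Problem Formulation

### A. Learning Dynamics

Let $\theta^*,\hat\theta,\Lambda\in\mathbb R^p$ be the ideal weights, their estimate, and the momentum variable. Let $\Phi(t)=\frac1N\sum_i\mathcal J_i^\top\mathcal J_i$ be the history stack formed from the Jacobians at the retained samples. The recorded-data part of the NACL law is

$$\begin{aligned}\dot\Lambda&=\gamma_1\Gamma\Phi(\theta^*-\hat\theta),\\ \dot{\hat\theta}&=-\beta(1+\mu_2\operatorname{tr}\Phi)\,\Gamma(\hat\theta-\Lambda),\\ \tfrac{d}{dt}\Gamma^{-1}&=-\kappa\Gamma^{-1}+\nu\gamma_1\Phi,\end{aligned}\tag{1}$$

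where all gains are positive. System (1) is obtained from [6] by taking exact data and omitting the tracking channel, the leakage, the projection, and the guard on $\Gamma$. It is exact for linear regression. For a DNN that fits the data exactly at $\theta^*$, it is the linearization at $\theta^*$ along a given replacement schedule.

**Assumption 1.** The symmetric matrix $\Phi(t)$ is piecewise continuous and satisfies $\Phi(t)\succeq\lambda_eI$ and $\operatorname{tr}\Phi(t)\le\bar\lambda$, with $\lambda_e>0$. The matrix $\frac{\kappa}{\nu\gamma_1}\Gamma^{-1}(0)$ satisfies the same bounds.

The first bound is the finite excitation condition of [6], and the second expresses boundedness of the Jacobians. Define the conditioning, the relative lag, and the detuning as

$$\chi\triangleq\frac{\bar\lambda}{\lambda_e},\qquad \ell\triangleq\frac{\gamma_1\bar\lambda}{\beta(1+\mu_2\bar\lambda)},\qquad\varepsilon\triangleq|\nu-1|+\ell .$$

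The gains are required throughout to satisfy

$$0<\nu<2,\qquad 0\le\ell\le\frac{2}{2+\nu}.\tag{2}$$

The bound on $\ell$ follows from the condition $\mu_2\ge(1+\nu/2)\gamma_1/\beta$ of [6]. First-order CL, in which $\hat\theta\equiv\Lambda$, is included as the case $\ell=0$, with all terms containing $\hat\theta-\Lambda$ deleted. Plain least squares is the case $\varepsilon=0$.

Except in Section VI, $p\ge4$. Write $\delta\triangleq1/\chi$ and $L\triangleq\ln\chi$. Since $\chi\ge p$, it follows that $L>1$.

### B. Normalized Error System

Measure time in units of $1/\kappa$, and define

$$S\triangleq\frac{\Phi}{\bar\lambda},\quad P\triangleq\frac{\kappa\,\Gamma^{-1}}{\nu\gamma_1\bar\lambda},\quad\vartheta\triangleq\theta^*-\Lambda,\quad\eta\triangleq\hat\theta-\Lambda .$$

With $\tilde\theta\triangleq\theta^*-\hat\theta=\vartheta-\eta$, system (1) becomes

$$\dot P=S-P,\qquad\nu P\dot\vartheta=-S\tilde\theta,\qquad\nu P\dot\eta=-b\eta-S\tilde\theta,\tag{3}$$

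where $b\triangleq\beta(1+\mu_2\operatorname{tr}\Phi)/(\gamma_1\bar\lambda)$. Note that $b\ge\operatorname{tr}S/\ell$, with equality when $\operatorname{tr}S=1$. Both $S$ and $P$ remain in the convex set $\{H:H\succeq\delta I,\ \operatorname{tr}H\le1\}$.

The worst-case rate is

$$\rho\triangleq\inf\ \liminf_{t\to\infty}\Big(-\frac1t\ln\|\tilde\theta(t)\|\Big),$$

where the infimum is over all initial errors and all stacks and initial gains satisfying Assumption 1. In the original time, the rate is $\kappa\rho$.

Let $Q\triangleq\nu e^tP$ and $M\triangleq e^tS$, so that $\dot Q=\nu M\succeq0$. Define

$$U\triangleq\vartheta^\top Q\vartheta,\qquad W\triangleq\eta^\top Q\eta,\qquad V\triangleq U+W,$$

$$A\triangleq\vartheta^\top M\vartheta,\qquad B\triangleq\eta^\top M\eta,\qquad D\triangleq(\operatorname{tr}M)\|\eta\|^2\ge B.$$

Differentiating along (3) yields

$$\dot U=(\nu-2)A+2\vartheta^\top M\eta,\tag{4}$$

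$$\dot W=(\nu+2)B-2\vartheta^\top M\eta-2e^tb\|\eta\|^2,\qquad e^tb\|\eta\|^2\ge D/\ell,\tag{5}$$

$$\tfrac{d}{dt}(Q\vartheta)=Mv,\qquad v\triangleq(\nu-1)\vartheta+\eta.\tag{6}$$

The following lemma records the two classical estimates. Up to scaling by $e^t$, $V$ is the parameter part of the Lyapunov function in [6].

**Lemma 1.** *Along (3),*

$$\dot V\le-(2-\nu)(A+D-B)\le0.\tag{7}$$

*Hence $\rho\ge1/2$. If $\varepsilon=0$, then $\rho=1$.*

*Proof.* Add (4) and (5) and use (2). The bound on $\rho$ follows because $V$ is comparable to $e^t(\|\vartheta\|^2+\|\eta\|^2)$. If $\varepsilon=0$, then $Q\vartheta$ is constant by (6). ∎

Since $\vartheta\to0$ and $\|\dot\vartheta\|\le(\chi/\nu)\|\tilde\theta\|$, any exponential decay of $\tilde\theta$ is inherited by $\vartheta$ and $\eta$. Therefore $\tilde\theta$ may be replaced by the full state $(\vartheta,\eta)$ in the definition of $\rho$.

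## III. Rate Guarantees

Lemma 1 can be improved when the detuning is small and when $\nu$ is very small. The constants in both improvements are independent of $p$.

**Lemma 2.** *The worst-case rate satisfies $\rho\ge\frac12+r$, where*

$$r\triangleq\min\Big\{\frac12,\frac{\ln(1/\varepsilon)}{L}\Big\}-\frac{\ln(10L)}{L}.$$

*Proof.* By Lemma 1, assume $r>0$. Then $\varepsilon\le0.1$. Let $E\triangleq U+\ell W$. Using (4), (5), and $|\vartheta^\top M\eta|\le\sqrt{AD}$ gives

$$\dot E\le-0.9A+2\sqrt{AD}-1.69D\le-0.3A.\tag{8}$$

The main step is to bound $E$ by the past values of $A$, with a coefficient of order $\varepsilon^2$.

Fix $t>0$ and $q\in(0,1)$. For $\tau\in[0,t]$, define

$$g(\tau)\triangleq\min\Big\{1,\frac{\operatorname{tr}Q(\tau)}{\lambda_{\min}(Q(t))}\Big\}\le\chi e^{\tau-t}.$$

Then $g(t)=1$ and $0\le\dot g/g\le\nu\operatorname{tr}M/\operatorname{tr}Q$. Since $W\le(\operatorname{tr}Q)\|\eta\|^2$, it follows that $W\frac{d}{d\tau}g^q\le\nu g^qD$. Hence (5) gives

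$$\tfrac{d}{d\tau}(\ell g^qW)\le g^q\big[\ell(2\nu+2)D+2\ell\sqrt{AD}-2D\big]\le g^q(2\ell^2A-D),$$

where $\ell(2\nu+2)\le\frac12$ and $2\ell\sqrt{AD}\le\frac12D+2\ell^2A$ were used. Integrating yields

$$\ell W(t)+\int_0^tg^qD\le\ell g(0)^qW(0)+2\ell^2\int_0^tg^qA.\tag{9}$$

Next, let $w$ satisfy $w^\top Q(t)w=1$, and put $f(\tau)\triangleq w^\top Q(\tau)w$. The function $f$ is nondecreasing, $f\le g$, and $\dot f=\nu w^\top Mw$. By (6),

$$|w^\top Q(t)\vartheta(t)|\le\sqrt{f(0)U(0)}+\int_0^t\sqrt{\dot f\;v^\top Mv/\nu}\;d\tau .$$

Apply the Cauchy–Schwarz inequality with the weights $f^{-q}$ and $f^q$, noting that

$$f(0)^{1-q}+\int_0^tf^{-q}\dot f\,d\tau\le\frac1{1-q}.$$

Maximizing over $w$ then gives

$$U(t)\le\frac1{1-q}\Big[g(0)^qU(0)+\frac1\nu\int_0^tg^q\,v^\top Mv\,d\tau\Big].$$

Now use $v^\top Mv\le2(\nu-1)^2A+2D$, the bound $2/\nu\le5/2$, and (9). The result is

$$E(t)\le\frac{5\chi^q}{1-q}\Big[e^{-qt}E(0)+\varepsilon^2\int_0^te^{-q(t-\tau)}A(\tau)\,d\tau\Big].\tag{10}$$

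Select $q=2r+1/L$. Since $r\le\frac12-1/L$, this gives $1-q\ge1/L$. Define $I_T\triangleq\int_0^Te^{2rt}A\,dt$ and $K\triangleq5eL^2\chi^{2r}$. Multiplying (10) by $e^{2rt}$ and integrating gives

$$\int_0^Te^{2rt}E\,dt\le K\big(E(0)+\varepsilon^2I_T\big).$$

Combining this with (8) and $2r\le1$ yields

$$e^{2rT}E(T)+0.3\,I_T\le(1+K)E(0)+K\varepsilon^2I_T .$$

The definition of $r$ gives $K\varepsilon^2\le5e/100<0.3$. Therefore $E(T)\le(1+K)e^{-2rT}E(0)$. The claim follows from $E\ge\nu\delta e^t(\|\vartheta\|^2+\ell\|\eta\|^2)$. ∎

**Lemma 3.** *The worst-case rate satisfies*

$$\rho\ge\frac12+\frac{2-\nu}{\nu(\chi+2)}.$$

*Proof.* Let $m(t)>0$ be the largest number such that both $S\succeq mP$ and $(\operatorname{tr}S)I-S\succeq mP$. By (7),

$$\dot V\le-\frac{2-\nu}{\nu}\,mV.\tag{11}$$

It is first shown that

$$\frac{\delta}{m}+\frac12\frac{d}{dt}\operatorname{tr}P^2\le\frac{1+m}{2}.\tag{12}$$

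The derivative term equals $\operatorname{tr}(PS)-\operatorname{tr}P^2$. Also, $\operatorname{tr}(PH)-\operatorname{tr}P^2\le\frac14\operatorname{tr}H^2$ for every symmetric $H$. One of the two inequalities defining $m$ is tight on a unit vector $u$.

If the first is tight, then $\delta\le u^\top Su=m\,u^\top Pu\le m$. Taking $H=S+uu^\top$ bounds the left side of (12) by $\frac14(2+2u^\top Su)\le\frac{1+m}2$.

If the second is tight, then $3\delta\le(p-1)\delta\le m\,u^\top Pu$. Taking $H=S+\frac13uu^\top$ bounds the left side by $\frac14(\frac43)^2<\frac12$. This proves (12).

Let $\bar m_T$ be the mean of $m$ over $[0,T]$. Averaging (12) and applying Jensen's inequality gives $\bar m_T(1+\bar m_T+1/T)\ge2\delta$. Hence

$$\liminf_{T\to\infty}\bar m_T\ge\frac{2\delta}{1+2\delta}=\frac2{\chi+2},$$

and (11) completes the proof. ∎

## IV. Construction of Slow History Stacks

Any periodic $2\times2$ stack $S_2$ with $S_2\succeq\delta I$ and $\operatorname{tr}S_2\le1-(p-2)\delta$ extends to the admissible stack

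$$S=\operatorname{diag}\big(S_2,\ 1-\operatorname{tr}S_2-(p-3)\delta,\ \delta I_{p-3}\big).\tag{13}$$

The periodic solution $P$ is extended in the same way. Then $\operatorname{tr}S=1$ and $b=1/\ell$, and the first two coordinates decouple. It therefore suffices to construct planar stacks, and the subscript is dropped.

### A. Frozen and Rotating Stacks

**Lemma 4.** *If $S=P$ is constant, every solution decays at rate at least $1/(2\nu)$. Moreover, $\rho\le(1+4\delta)/\nu$.*

*Proof.* For $\ell=0$, all exponents equal $-1/\nu$. Otherwise, an eigenvalue $s$ of $S$ contributes the exponents $z/\nu$, where $z^2+kz+k=0$ and $k=b/s\ge1$. Both roots have real part at most $-1/2$.

For a constant stack of the form (13) and $s=\delta$, one has $k\ge\chi\ge4$. The slow root then satisfies $|z|=2/(1+\sqrt{1-4/k})\le1+4\delta$. ∎

Thus a small $\nu$ is very effective on a frozen stack. The next lemma shows that rotation removes this benefit unless $\nu=O(1/\chi)$. The analogous loss for high-gain gradient laws is classical [10].

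**Lemma 5.** *If $\nu\to0$ and $\chi/p\to\infty$, then, uniformly in $\ell$,*

$$\rho\le(1+o(1))\Big(\frac12+\frac2{\nu\chi}\Big).$$

*Proof.* Fix $\omega>0$, and let $\Omega\triangleq\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $R\triangleq e^{\omega t\Omega}$. The matrices $P=RP_0R^\top$ and $S=RS_0R^\top$ satisfy $\dot P=S-P$ when

$$P_0=\operatorname{diag}(\pi_1,\pi_2),\qquad S_0=\begin{pmatrix}\pi_1&\omega d\\\omega d&\pi_2\end{pmatrix},\qquad d=\pi_1-\pi_2.\tag{14}$$

Choose $\pi_1+\pi_2=1-(p-2)\delta$ and $d=(1-p\delta)/\sqrt{1+4\omega^2}$. Then $\lambda_{\min}(S_0)=\delta$, $\pi_1\pi_2\to\omega^2/(1+4\omega^2)$, and

$$\sigma\triangleq\frac{\det S_0}{\pi_1\pi_2}=(4+\omega^{-2}+o(1))\,\delta .$$

Let $G\triangleq\nu P_0(zI+\omega\Omega)$. The functions $\tilde\theta=e^{zt}Rx$ and $\eta=\ell e^{zt}RGx$ solve (3) for some $x\neq0$ whenever

$$\Delta(z)\triangleq\det(S_0+G+\ell G^2)=0.\tag{15}$$

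For $\frac14\le|z|\le1/\nu$, expanding the determinant gives

$$\frac{\Delta(z)}{\nu\pi_1\pi_2}=2(z-z_0)+O(\nu z^2),\qquad z_0\triangleq-\frac12\Big(1-\sigma+\frac\sigma\nu\Big),$$

with a constant depending only on $\omega$. Since $\nu|z_0|\to0$, the intermediate value theorem provides a real root $(1+o(1))z_0$. The claim follows because $\omega$ can be taken arbitrarily large. ∎

### B. Transfer From a Weak to a Strong Direction

In the rest of this section, $\nu\in[\nu_0,2-\nu_0]$ for a fixed $\nu_0\in(0,1)$, and $\alpha\triangleq1/\nu$. The positive constants $c,C$, and all implied constants, depend only on $\nu_0$. It is assumed that $\chi\ge2p$ and that $\chi$ exceeds such a constant.

Let $\bar P$ be affine on $[0,5]$ and on $[5,10]$, with

$$\bar P(0)=\begin{pmatrix}4&0\\0&1\end{pmatrix},\quad\bar P(5)=\begin{pmatrix}5&2\\2&5\end{pmatrix},\quad\bar P(10)=\begin{pmatrix}1&0\\0&4\end{pmatrix}.$$

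On the first leg, $\bar P=\bar P(0)+q\psi_1\psi_1^\top$, where $\psi_1=(1,2)^\top$ and $q$ rises from $0$ to $1$. On the second, $\bar P=\bar P(10)+q\psi_2\psi_2^\top$, where $\psi_2=(2,1)^\top$ and $q$ returns to $0$. The matrix $\bar S\triangleq\bar P+\dot{\bar P}$ satisfies $\bar S\succeq\frac3{20}I$ and $\operatorname{tr}\bar S\le11$.

For $10\delta\le h\le1/22$, set

$$Z\triangleq\operatorname{diag}(\sqrt h,\sqrt{10\delta}),\qquad P=Z\bar PZ,\qquad S=Z\bar SZ.\tag{16}$$

This planar stack is admissible. Put $\bar\vartheta\triangleq Z\vartheta$, $\bar\eta\triangleq Z\eta$, and $y\triangleq\bar P\bar\vartheta$. Let $F(h)$ be the value of $y_1(10)$ for the solution with $y(0)=e_2$ and $\eta(0)=0$.

**Lemma 6.** *There is $h_0>0$, depending only on $\nu_0$, such that $|F(h)|\ge c\varepsilon$ for at least one $h\in\{h_0,h_0/2\}$.*

*Proof.* System (3) takes the form

$$\dot y=\big[(1-\alpha)\dot{\bar P}\bar P^{-1}-\alpha I\big]y+\alpha\bar S\bar\eta,\tag{17}$$

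$$\bar\eta=-\ell Z^2\big[\bar S\bar\vartheta-\bar S\bar\eta+\nu\bar P\dot{\bar\eta}\big].\tag{18}$$

By Lemma 1, $\bar\vartheta$ and $\bar\eta$ are bounded on $[0,10]$. For $\ell>0$, (18) therefore implies

$$\nu\tfrac d{dt}(\bar\eta^\top\bar P\bar\eta)\le C\|\bar\eta\|-\frac{2}{\ell h}\|\bar\eta\|^2 .$$

Since $\bar\eta(0)=0$, it follows that $\|\bar\eta\|\le C\ell h$.

Let $Y(t,\tau)$ be the transition matrix of the homogeneous part of (17). Then $y(t)=Y(t,0)e_2+O(\ell h)$. Substitute (18) into the variation-of-constants formula for (17), and integrate the term containing $\dot{\bar\eta}$ by parts on each leg. That term and the term containing $\bar S\bar\eta$ contribute $O(\ell^2h^2)$. Since $Z^2=he_1e_1^\top+O(\delta)$,

$$F(h)=a(\nu)-\ell h\,k(\nu)+O(\ell^2h^2+\ell\delta),\tag{19}$$

where $a(\nu)\triangleq e_1^\top Y(10,0)e_2$ and

$$k(\nu)\triangleq\alpha\int_0^{10}e_1^\top Y(10,t)\,\bar Se_1e_1^\top\bar S\bar P^{-1}\,Y(t,0)e_2\,dt .$$

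Both functions are continuous in $\nu$.

On leg $j$, $\dot{\bar P}\bar P^{-1}dt=\Pi_j\,d\ln(1+\frac{17}4q)$, with the idempotent matrices

$$\Pi_1=\frac1{17}\begin{pmatrix}1&8\\2&16\end{pmatrix},\qquad\Pi_2=\frac1{17}\begin{pmatrix}16&2\\8&1\end{pmatrix}.$$

Writing $w=(21/4)^{1-\alpha}$ gives

$$Y(10,0)=e^{-10\alpha}\big[I+(w^{-1}-1)\Pi_2\big]\big[I+(w-1)\Pi_1\big],$$

and hence

$$a(\nu)=\frac{24}{289}\,e^{-10\alpha}\Big[\big(\tfrac{21}4\big)^{1-\alpha}-1\Big]\Big[\big(\tfrac{21}4\big)^{\alpha}-1\Big].$$

In particular, $|a(\nu)|\ge c|\nu-1|$. At $\nu=1$, $Y(t,\tau)=e^{\tau-t}I$, so that

$$\begin{aligned}k(1)&=e^{-10}\int_{q=0}^{1}\Big[\tfrac8{17}\big(\tfrac{21}5+q\big)-\tfrac2{17}\big(\tfrac15+4q\big)\Big]\,d\ln\big(1+\tfrac{17}4q\big)\\&=\tfrac{166}{85}\,e^{-10}\ln\tfrac{21}4>0 .\end{aligned}$$

Choose a neighborhood of $\nu=1$ on which $k(\nu)\ge k(1)/2$. Then take $h_0$ small and $\chi$ large, and let $F^*\triangleq\max\{|F(h_0)|,|F(h_0/2)|\}$.

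Outside the neighborhood, (19) gives $F^*\ge c$, which suffices because $\varepsilon<2$. Inside it, subtracting the two instances of (19) gives $F^*\ge c\ell h_0$. Then (19) also gives $|a(\nu)|\le F^*+C\ell h_0\le CF^*$. Therefore $F^*\ge c(|\nu-1|+\ell)$. ∎

### C. Alternating Stacks

**Lemma 7.** *Under the conditions of Section IV-B, if $\varepsilon\ge\chi^{-1/2}$, then*

$$\rho\le\frac12+\frac{\ln(1/\varepsilon)+C}{L}.$$

*Proof.* Take $h$ from Lemma 6. The stack (16) moves $P$ from $\operatorname{diag}(4h,10\delta)$ to $\operatorname{diag}(h,40\delta)$. Next, hold $S=\operatorname{diag}(\delta,s)$ for the time

$$T_1=\ln\frac{h-\delta}{9\delta}=L+O(1),$$

with $s\in[4h,5h]$ chosen so that $P$ arrives at $\operatorname{diag}(10\delta,4h)$. This is the initial matrix with its coordinates exchanged. Repeating both stages with the coordinates exchanged produces an admissible stack of period $2T$, where $T\triangleq10+T_1$.

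Use the coordinates $\xi\triangleq(Q^{1/2}\vartheta,Q^{1/2}\eta)$, in which every transition matrix has norm at most one by Lemma 1. Let $\mathcal H$ and $\mathcal D$ be the transition matrices of the two stages, and let $\Sigma$ exchange the planar coordinates in both $\vartheta$ and $\eta$. The monodromy matrix is $(\Sigma\mathcal D\mathcal H)^2$. The entry of $\mathcal H$ that maps $\vartheta_2$ to $\vartheta_1$ is $e^5F(h)$. The two coordinates decouple in $\mathcal D$ and are estimated separately.

In the first coordinate, $Q_{11}$ grows by the factor $\frac{10}9(1-\delta/h)\in[1.1,\frac{10}9]$. In the time variable $u=\alpha\ln Q_{11}$, the equations are

$$\vartheta_1'=-\vartheta_1+\eta_1,\qquad\eta_1'=-\vartheta_1-\Big(\frac1{\ell\delta}-1\Big)\eta_1,$$

on an interval of length $u_1\in[c,C]$. For a unit initial state, $\vartheta_1$ is bounded. The second equation then shows that $\int|\eta_1|\,du$ and the final value of $\eta_1$ are both $O(\delta)$. This block of $\mathcal D$ is therefore $\operatorname{diag}(d_1,0)+O(\delta)$, with $d_1\ge e^{-u_1}\ge c$.

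In the second coordinate, $\ell s\le1/2$. Thus (4) and (5), with $b=1/\ell$, give

$$\dot V\le(\nu-2)(A+B)=(1-2/\nu)\,V\,\dot Q_{22}/Q_{22}.$$

Since $Q_{22}$ grows by a factor of at least $c\chi^2$, this block has norm $O(\chi^{1-2/\nu})$. Consequently,

$$\operatorname{tr}(\Sigma\mathcal D\mathcal H)=d_1e^5F(h)+O\big(\chi^{-1}+\chi^{1-2/\nu}\big).$$

The remainder is $o(\varepsilon)$ uniformly. Indeed, if $\nu\le8/7$, it is $O(\chi^{-3/4})$ while $\varepsilon\ge\chi^{-1/2}$. If $\nu>8/7$, it is $O(\chi^{-\nu_0/2})$ while $\varepsilon\ge1/7$.

By Lemma 6, $\Sigma\mathcal D\mathcal H$ therefore has an eigenvalue of modulus at least $c\varepsilon$. Some real solution then satisfies $\limsup_{t\to\infty}t^{-1}\ln\|\xi(t)\|\ge T^{-1}\ln(c\varepsilon)$. The claim follows because $\|\xi\|$ is comparable to $e^{t/2}\|(\vartheta,\eta)\|$, $T=L+O(1)$, and $\ln(1/\varepsilon)\le L/2$. ∎

## V. Worst-Case Rate Analysis

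**Theorem 1.** *Consider (1) under Assumption 1, with $p\ge4$. As $\chi/p\to\infty$, the worst-case exponential rate $\kappa\rho$ satisfies*

$$\rho=(1+o(1))\left[\frac12+\min\Big\{\frac12,\frac{\ln(1/\varepsilon)}{\ln\chi}\Big\}+\frac2{\nu\chi}\right],\tag{20}$$

*uniformly over all gains satisfying (2), including the first-order case $\ell=0$.*

*Proof.* It suffices to verify (20) along a subsequence of an arbitrary sequence of parameters with $\chi/p\to\infty$. Assume therefore that $\nu\to\nu_*\in[0,2]$.

If $\nu_*=0$, then $\varepsilon$ eventually lies in $[\frac12,2]$, so the middle term of (20) tends to zero. Lemmas 3 and 5 give matching bounds.

If $\nu_*=2$, the bracket in (20) tends to $\frac12$. Lemmas 1 and 4 give $\rho\to\frac12$.

If $0<\nu_*<2$, the last term of (20) tends to zero, and Lemma 2 gives the lower bound. Pass to a subsequence on which either $\varepsilon\ge\chi^{-1/2}$ throughout or $\varepsilon<\chi^{-1/2}$ throughout. In the first case, Lemma 7 gives the upper bound. In the second, $\nu\to1$ and the bracket tends to $1$, so Lemma 4 gives it. ∎

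*Remark 1.* Theorem 1 has three consequences for the design of (1).

1. Fix $p\ge4$, $\bar\lambda$, and any gains satisfying (2) with $\varepsilon>0$. As $\lambda_e\to0$, the worst-case rate tends to $\kappa/2$, whereas plain least squares retains the rate $\kappa$.
2. Suppose $\nu\chi\to\infty$. Then $\rho\to1$ if and only if both $|\nu-1|$ and $\ell$ are at most $\chi^{-1/2+o(1)}$. Thus the filter gain $\beta(1+\mu_2\bar\lambda)$ must exceed the level that suffices for stability by a factor of about $\sqrt\chi$.
3. For large $\chi/p$, exceeding the rate $\kappa$ by a fixed factor requires $\nu<4/\chi$. In that regime, the leading-order rate does not depend on the momentum.

*Remark 2.* The slow stacks are periodic, and by (13) they have constant rank, trace, and least eigenvalue. A test on rank and least eigenvalue, such as the one used for sample replacement in [6], does not exclude them. They can also be taken piecewise constant, since Floquet multipliers depend continuously on the stack in $L^1$.

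*Remark 3.* The worst case is taken over all stacks satisfying Assumption 1, so (20) is the best guarantee that these bounds can support. A particular network and replacement schedule generate only some of these stacks and may converge faster. The tracking term is a further departure from plain least squares, even for first-order CL, and its effect is not covered by Theorem 1.

## VI. Numerical Example

### A. Setup

A loss already occurs at moderate conditioning and with two weights. Take the gains simulated in [6]:

$$\gamma_1=20,\quad\beta=0.5,\quad\mu_2=43.05,\quad\kappa=0.1,\quad\nu=0.05 .$$

Let $\bar\lambda=1$, so that $\ell\approx0.908$. Use the planar stack (14) with $\pi_1=0.8$, $\pi_2=0.2$, and $\omega=0.66$. It has unit trace, rotates at $0.066$ rad/s, and has $\chi<315$. The eigenvalues of $\Gamma$ are $1/8$ and $1/2$, inside the band $[10^{-4},10]$ used in [6].

### B. Discussion

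Direct evaluation of (15) gives $\Delta(-0.65)\approx7.2\times10^{-4}$ and $\Delta(-0.75)\approx-8.1\times10^{-4}$. Hence (1) has a solution whose rate lies between $0.65\kappa$ and $0.75\kappa$. The other entries in the table follow from Lemmas 1 and 4.

| Law | Frozen stack, steady-state gain | Rotating stack |
|---|---|---|
| First-order CL, $\nu=1$ | $0.1\ \mathrm{s}^{-1}$ | $0.1\ \mathrm{s}^{-1}$ |
| Law (1), gains of [6] | at least $1\ \mathrm{s}^{-1}$ | below $0.075\ \mathrm{s}^{-1}$ |

A tuning that is at least ten times faster on a frozen stack is thus slower than the baseline on a slowly moving one. This example exhibits the loss associated with a small $\nu$. Lemma 7 shows that, on sufficiently ill-conditioned stacks, momentum causes a loss even at $\nu=1$.

## VII. Conclusion

The worst-case rate of the linearized, exact-data NACL learning dynamics was determined to leading order for ill-conditioned time-varying stacks with at least four weights. The factor of two between the least-squares rate and the Lyapunov estimate is attained in the limit by every fixed detuning, including any fixed momentum lag. The transition is logarithmic in the detuning and begins at the inverse square root of the conditioning. Extending the formula to the closed loop with an active gain guard remains open.
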